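\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\obs}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tPr}{\widetilde{\Pr}}
\newcommand{\hPr}{\widehat{\Pr}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\poly}{poly}

\title{Learning Hidden Markov Models from Conditional Samples:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that Hidden Markov Models, and all low rank distributions, can be learned in polynomial time from conditional samples. Kakade, Krishnamurthy, Mahajan and Zhang proved this under a spectral assumption called fidelity, which Liu and Moitra later removed. Our proof also needs no such assumption. We estimate the probability of a sequence by the maximum of a linear program, and show two things:
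\begin{enumerate}
\item On most sequences, the estimate is at least the true probability.
\item The estimates of all sequences add up to little more than one.
\end{enumerate}
Together they bound the error in total variation distance. The only linear algebra required is Cramer's rule.
\end{abstract}

\section{Introduction}

A Hidden Markov Model (HMM) describes a distribution over exponentially many sequences with few parameters. Learning it from independent samples is nevertheless at least as hard as learning parity with noise \cite{MR05}, and the known efficient algorithms rely on structural assumptions \cite{MR05,HKZ12}. In the spirit of Angluin's query algorithm for automata \cite{Ang87}, Kakade, Krishnamurthy, Mahajan and Zhang \cite{KKMZ23} let the learner choose a prefix and receive a random continuation. Their main theorem says that a low rank distribution is then learnable in time polynomial in the natural parameters and in the inverse of a spectral quantity, its \emph{fidelity}.

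Liu and Moitra \cite{LM25} removed the dependence on fidelity, and theirs is the only other proof we know. Both proofs work hard to keep errors from compounding along the sequence. The first estimates eigenspaces and linear operators, and then follows a structured error through products of these operators. The second computes barycentric spanners of noisy vectors, proves a dimension reduction that preserves both $\ell_1$ distance and a truncated relative entropy, and analyzes a sequence of projections in relative entropy.

\paragraph{Contributions.}
We prove the theorem, without fidelity, by an argument that has none of these steps. The new idea is to overestimate on purpose and then bound the total mass of the estimate, which takes one telescoping sum.

Several ingredients are borrowed. Representing a history by coefficients over sampled histories, and normalizing futures by a mixture of conditional distributions, come from \cite{KKMZ23}. The empirical model that is built on demand, and the use of barycentric spanners \cite{AK08} among sampled histories, come from \cite{LM25}. Golowich, Liu and Shetty \cite{GLS25} control the growth of coefficients by a linear program in the related problem of learning models of low \emph{logit} rank from logit queries, choosing their futures by an elliptical potential argument. Our program has a similar shape. What we add is its objective, the scaling of its constraints by the current mass, and the one-sided analysis that these allow.

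\subsection{Preliminaries}

\paragraph{Notation.}
We follow the notation of \cite{KKMZ23}. The target $\Pr[\cdot]$ is a distribution on $\obs^T$, where $\obs=\{1,\dots,O\}$. The \emph{histories} and \emph{futures} at time $t$ are $H_t:=\obs^t$ and $F_t:=\obs^{T-t}$. Thus $H_0=F_T=\{\varphi\}$, where $\varphi$ is the empty string. Juxtaposition is concatenation, and $x_{\le t},x_{<t},x_{\ge t},x_{>t}$ denote prefixes and suffixes of $x$.

We write $\Pr[f|h]$ for the probability that the prefix $h$ is followed by $f$, with $\Pr[\varphi|h]=1$ and $\Pr[h]=\Pr[h|\varphi]$. On histories of probability zero, conditionals are fixed in some way that respects the chain rule $\Pr[of|h]=\Pr[o|h]\Pr[f|ho]$. For a list $B$ of histories in $H_t$, possibly with repetitions, $\Pr[F_t|B]$ is the matrix with entries $\Pr[f|b]$. Its rows are $\Pr[f|B]$, and its columns $\Pr[F_t|b]$ each sum to one.

\subsubsection{Low rank distributions}

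\begin{definition}[Rank]
The distribution $\Pr[\cdot]$ has rank $r$ if the matrix $\Pr[F_t|H_t]$ has rank at most $r$ for every $t\in[T]$.
\end{definition}

The definition in \cite{KKMZ23} also has rows for shorter futures. These are sums of our rows, so the two definitions agree. An HMM with $S$ states has rank $S$, because each $\Pr[F_t|h]$ is a mixture of the $S$ distributions of the future given the next hidden state.

\subsubsection{Learning model}

\begin{definition}[Conditional sampling oracle]
On input $h\in H_t$, the oracle returns an independent sample from $\Pr[F_t|h]$.
\end{definition}

As in \cite{KKMZ23}, the learner must output an \emph{efficiently represented} function $\hPr$: a description from which any value $\hPr[x]$ can be computed in polynomial time, without the oracle. Its error is
\[
\TV(\Pr,\hPr):=\frac12\sum_{x\in\obs^T}\bigl|\Pr[x]-\hPr[x]\bigr|.
\]

\subsection{Our results}

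\begin{theorem}[Learning with conditional samples]\label{thm:main}
Let $\Pr[\cdot]$ be a rank $r$ distribution on $\obs^T$, and let $0<\varepsilon,\delta<1$. Given a conditional sampling oracle, Algorithm~\ref{alg:main} takes time $\poly(r,T,O,1/\varepsilon,\log(1/\delta))$ and outputs an efficiently represented $\hPr$. With probability at least $1-\delta$, we have $\TV(\Pr,\hPr)\le\varepsilon$.
\end{theorem}

This is the guarantee of \cite[Theorem 2]{KKMZ23}, obtained by a different algorithm and with fidelity removed from both the hypothesis and the running time. As there, $\hPr$ need not sum to exactly one. Normalizing it one symbol at a time gives a sampler, which is the form of output in \cite{LM25}.

\begin{corollary}[Sampling]\label{cor:sample}
In Theorem~\ref{thm:main}, the output can be replaced by a probability distribution that can be both evaluated and sampled in polynomial time.
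\end{corollary}

\paragraph{Paper organization.}
Section~\ref{sec:overview} explains the idea. Section~\ref{sec:main} gives the algorithm and proves the three main lemmas, and Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:proofs} combines the lemmas, and Appendix~\ref{app:helper} proves two standard facts.

\section{Technical overview}\label{sec:overview}

\subsection{Background: Evolving coefficients}

Suppose we have lists $B_t$ of histories such that, along a typical sequence $x$, we can write $\Pr[F_t|x_{\le t}]=\Pr[F_t|B_t]\beta_t$ with bounded coefficients $\beta_t$. The entries of $c_t:=\Pr[x_{\le t}]\beta_t$ then sum to $\Pr[x_{\le t}]$, and
\begin{equation}\label{eq:relation}
\Pr[x_tf|B_{t-1}]\,c_{t-1}=\Pr[f|B_t]\,c_t\qquad\text{for all }f\in F_t,
\end{equation}
because both sides equal $\Pr[x_{\le t}f]$. This is the identity behind observable operator models \cite{Jae00}. Both earlier proofs solve it forward in time, computing each coefficient vector from the previous one. With estimated matrices, every step may multiply the error. Fidelity and entropy projections are two ways to prevent this.

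\subsection{Efficient representation}

We keep $c_0,\dots,c_T$ as unknowns. At step $t$ we require that $c_{t-1}$ and $c_t$ be bounded, and that \eqref{eq:relation} hold approximately on a random set of test futures. Both requirements are relative to the mass $\one^\top c_{t-1}$, so they are linear constraints that make sense even when the mass is exponentially small. Our estimate $q(x)$ is the largest feasible value of $\one^\top c_T$.

\subsection{Error propagation}

For most $x$ the true coefficients are feasible, and then $q(x)\ge\Pr[x]$. So it is enough to show that $\sum_x q(x)$ is not much more than one. A feasible solution can gain mass only by violating the empirical version of \eqref{eq:relation}. We bound the violation at step $t$ by a product $q(x_{<t})\,w_t(x_{\ge t})$, where $w_t$ has a small sum $\kappa_t$. One factor depends only on the past and the other only on the future, so the sum over $x$ factorizes. The total mass is then at most $\prod_t(1+\kappa_t)$.

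\section{Learning with conditional samples (Theorem~\ref{thm:main})}\label{sec:main}

All sample sizes and tolerances are powers of one parameter,
\[
n:=\lceil 360\,rTO/\varepsilon\rceil .
\]

\subsection{Algorithm}

\paragraph{Empirical model.}
For each history $h$ of length less than $T$, let $\tPr[o|h]$ be the fraction of $n^{16}$ oracle answers at $h$ that begin with $o$. The chain rule extends this to conditional distributions $\tPr[f|h]$. We query $h$ the first time it is needed and store the result, so evaluating or sampling $\tPr[\cdot|h]$ touches at most $T$ histories. In the analysis we may regard all of $\tPr$ as drawn in advance.

\paragraph{Test futures.}
Let $B_{t-1}$ and $B_t$ be lists of $n$ histories of lengths $t-1$ and $t$. Choose one of their $2n$ entries uniformly, extend it to length $T$ using $\tPr$, and keep the last $T-t$ symbols. The result has distribution
\[
d_t(f):=\frac1{2n}\Bigl(\sum_{b\in B_{t-1}}\sum_{o\in\obs}\tPr[of|b]+\sum_{b\in B_t}\tPr[f|b]\Bigr),\qquad f\in F_t .
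\]
To measure violations of \eqref{eq:relation}, define the row vector
\[
\tR_{o,t}(f):=\bigl(-\tPr[of|B_{t-1}],\ \tPr[f|B_t]\bigr)\in\R^{2n},
\]
and define $R_{o,t}(f)$ in the same way from $\Pr$. Note that $\|\tR_{o,t}(f)\|_1\le 2n\,d_t(f)$. A list $\Lambda_t$ of test futures determines the polytope
\begin{equation}\label{eq:K}
K_{o,t}:=\bigl\{z\in[-1,1]^{2n}:\ |\tR_{o,t}(f)\,z|\le d_t(f)/n^2\ \text{ for all }f\in\Lambda_t\bigr\}.
\end{equation}

\begin{definition}[Chains and the estimate]\label{def:q}
A \emph{chain} for $h=x_1\dots x_t$ is a sequence $c_0,\dots,c_t\in\R^n$ whose masses $p_s:=\one^\top c_s$ are nonnegative and which satisfies
\[
p_0=1,\qquad (c_{s-1},c_s)\in p_{s-1}K_{x_s,s}\quad\text{for }s=1,\dots,t.
\]
Let $q(h)$ be the maximum of $p_t$ over all chains for $h$, or $0$ if there is no chain.
\end{definition}

For $p\ge0$, the condition $z\in pK_{o,t}$ says that $\|z\|_\infty\le p$ and that $|\tR_{o,t}(f)z|\le p\,d_t(f)/n^2$ for $f\in\Lambda_t$. These are linear inequalities in $(z,p)$, so $q(h)$ is given by a linear program. The program is bounded because $p_s\le np_{s-1}$.

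\begin{algorithm}[ht]
\SetArgSty{textrm}
\DontPrintSemicolon
\caption{Learning a low rank distribution by overestimation.}\label{alg:main}
Let $k$ be the smallest odd integer with $k\ge 25\ln(1/\delta)$.\;
\For{run $i=1,\dots,k$, each with its own independent empirical model $\tPr$}{
 For $t=0,\dots,T$, let $B_t$ list the length $t$ prefixes of $n$ fresh samples from $\Pr[\cdot]$.\;
 For $t\in[T]$, let $\Lambda_t$ list $n^3$ independent samples from $d_t$.\;
 Store the inequalities \eqref{eq:K} for all $o\in\obs$ and $t\in[T]$. They define $q_i$ by Definition~\ref{def:q}.\;
}
Return the stored inequalities, which represent $\hPr[h]:=\mathrm{median}\bigl(q_1(h),\dots,q_k(h)\bigr)$.\;
\end{algorithm}

\subsection{Analysis}

The median only serves to boost the confidence, so we analyze a single run. We use two standard facts, proved in Appendix~\ref{app:helper}.

\begin{proposition}[Samples span a fresh sample]\label{prop:span}
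Let $v_0,\dots,v_N$ be i.i.d.\ vectors in a real vector space of dimension at most $D$. With probability at least $1-D/(N+1)$, the vector $v_0$ is a linear combination of at most $D$ of $v_1,\dots,v_N$, with coefficients in $[-1,1]$.
\end{proposition}

\begin{proposition}[Accuracy of the empirical model]\label{prop:empirical}
For every $t$ and $h\in H_t$, we have $\EE\,\|\tPr[F_t|h]-\Pr[F_t|h]\|_1\le n^{-7}$.
\end{proposition}

We begin with the lower bound on $q$.

\begin{lemma}[The estimate is rarely too small]\label{lem:lower}
Let $\mu$ be the probability, over $x\sim\Pr[\cdot]$, that $q(x_{\le t})<\Pr[x_{\le t}]$ for some $t$. Then $\EE\,\mu\le 3rTO/n$.
\end{lemma}

\begin{proof}
Draw $x\sim\Pr[\cdot]$ independently of the run, and consider two events:
\begin{itemize}
\item[(a)] For each $t\in\{0,\dots,T\}$, some $\beta_t\in[-1,1]^n$ satisfies $\Pr[F_t|x_{\le t}]=\Pr[F_t|B_t]\beta_t$.
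\item[(b)] For all $o\in\obs$, $t\in[T]$ and $f\in\Lambda_t$, we have $\|\tR_{o,t}(f)-R_{o,t}(f)\|_1\le d_t(f)/n^2$.
\end{itemize}
Event (a) is trivial at $t=0$. For $t\ge1$, the vector $\Pr[F_t|x_{\le t}]$ and the columns of $\Pr[F_t|B_t]$ are i.i.d.\ in a space of dimension at most $r$. By Proposition~\ref{prop:span}, (a) fails with probability at most $rT/n$.

For (b), the lists $B_t$ are independent of $\tPr$, so Proposition~\ref{prop:empirical} applies to each of the $2n$ coordinates. A single test future $f\sim d_t$ therefore satisfies
\[
\EE\,\frac{\|\tR_{o,t}(f)-R_{o,t}(f)\|_1}{d_t(f)}\le\EE\sum_{g\in F_t}\|\tR_{o,t}(g)-R_{o,t}(g)\|_1\le 2n^{-6}.
\]
By Markov's inequality, each of the $TOn^3$ conditions in (b) fails with probability at most $2n^{-4}$. So (b) fails with probability at most $2TO/n$.

Suppose both events hold, and put $c_t:=\Pr[x_{\le t}]\beta_t$. Summing (a) over futures gives $\one^\top\beta_t=1$, so $p_t=\Pr[x_{\le t}]>0$. The vector $z:=(c_{t-1},c_t)/p_{t-1}$ lies in $[-1,1]^{2n}$, since $p_t\le p_{t-1}$. By \eqref{eq:relation}, $R_{x_t,t}(f)z=0$ for every $f$, and then (b) gives $z\in K_{x_t,t}$. Hence, for every $t$, the sequence $c_0,\dots,c_t$ is a chain for $x_{\le t}$, and $q(x_{\le t})\ge\Pr[x_{\le t}]$.
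\end{proof}

For the upper bound, we record the worst violation that the polytopes permit at each future, whether or not it was tested:
\[
w_t(of):=\max_{z\in K_{o,t}}|\tR_{o,t}(f)\,z|,\qquad \kappa_t:=\sum_{o\in\obs}\sum_{f\in F_t}w_t(of).
\]
The maximum is taken inside the sum because the early vectors of an optimal chain may depend on later symbols.

\begin{lemma}[Random tests control the violation]\label{lem:tests}
For each $t\in[T]$, we have $\EE\,\kappa_t\le 6O/n$.
\end{lemma}

\begin{proof}
Fix $o$, and condition on $\tPr$, $B_{t-1}$ and $B_t$. If $d_t(f)=0$ then $\tR_{o,t}(f)=0$, so
\[
\sum_{f\in F_t}w_t(of)=\EE_{f\sim d_t}\Bigl[\max_{z\in K_{o,t}}|v(f)z|\Bigr],\qquad\text{where }v(f):=\frac{\tR_{o,t}(f)}{d_t(f)}\in\R^{2n}.
\]
The maximum never exceeds $\|v(f)\|_1\le2n$. The fresh future $f$ and the $n^3$ tests $g\in\Lambda_t$ are i.i.d. By Proposition~\ref{prop:span}, except with probability $2n/n^3$, the vector $v(f)$ is a combination of at most $2n$ of the vectors $v(g)$, with coefficients in $[-1,1]$. Each test satisfies $|v(g)z|\le n^{-2}$ on all of $K_{o,t}$, so in this case the maximum is at most $2/n$. Averaging over $\Lambda_t$ and $f$ gives
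\[
\EE\sum_{f\in F_t}w_t(of)\le\frac2n+\frac{2n}{n^3}\cdot2n=\frac6n .
\]
Now sum over $o$.
\end{proof}

The last lemma is deterministic, and it is the whole of our error propagation argument.

\begin{lemma}[Total mass]\label{lem:mass}
For each $t\in\{0,\dots,T\}$, we have $Z_t:=\sum_{h\in H_t}q(h)\le\prod_{s=1}^t(1+\kappa_s)$.
\end{lemma}

\begin{proof}
Suppose $h\in H_t$ has a chain, and fix an optimal one, $c_0,\dots,c_t$. For $x\in\obs^T$ with $x_{\le t}=h$ and for $0\le s\le t$, put
\[
u_s(x):=\tPr[x_{>s}|B_s]\,c_s .
\]
Every entry of $B_0$ is $\varphi$ and $p_0=1$, so $u_0(x)=\tPr[x]$. For $s\in[t]$,
\[
u_s(x)-u_{s-1}(x)=\tR_{x_s,s}(x_{>s})\,(c_{s-1},c_s)\le p_{s-1}\,w_s(x_{\ge s})\le q(x_{<s})\,w_s(x_{\ge s}).
\]
The last step holds because $c_0,\dots,c_{s-1}$ is a chain for $x_{<s}$. Since the columns of $\tPr[F_t|B_t]$ sum to one, the sum of $u_t(x)$ over all $x$ extending $h$ is $p_t=q(h)$. Telescoping gives
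\[
q(h)\le\sum_{x:\,x_{\le t}=h}\Bigl(\tPr[x]+\sum_{s=1}^t q(x_{<s})\,w_s(x_{\ge s})\Bigr).
\]
This also holds when $h$ has no chain, as then $q(h)=0$. After summing over $h$, the prefix $x_{<s}$ and the suffix $x_{\ge s}$ range independently, and we get
\[
Z_t\le1+\sum_{s=1}^t Z_{s-1}\kappa_s .
\]
The claim follows by induction, using $1+\sum_{s\le t}\kappa_s\prod_{j<s}(1+\kappa_j)=\prod_{s\le t}(1+\kappa_s)$.
\end{proof}

Write $\kappa:=\sum_{t=1}^T\kappa_t$. Since $q\ge0$, Lemma~\ref{lem:mass} shows that for every $t$,
\begin{equation}\label{eq:l1}
\sum_{h\in H_t}\bigl|q(h)-\Pr[h]\bigr|=Z_t-1+2\sum_{h\in H_t}\max\bigl(\Pr[h]-q(h),0\bigr)\le e^\kappa-1+2\mu .
\end{equation}
Both $\mu$ and $\kappa$ are small in expectation, by Lemmas~\ref{lem:lower} and~\ref{lem:tests}. Theorem~\ref{thm:main} follows by Markov's inequality and the usual argument for medians, which we write out in Appendix~\ref{app:proofs}.

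\section{Discussion}\label{sec:discussion}

The rank assumption enters the proof once, in event (a) of Lemma~\ref{lem:lower}. The bound on the total mass holds for every target distribution. No condition number appears because we never try to recover the true coefficients. We only need them to be feasible.

We did not optimize the exponents. Evaluating our hypothesis requires linear programming, whereas the hypothesis of \cite{KKMZ23} for high fidelity targets is a product of matrices. The sampler of \cite{LM25} also solves convex programs, but its stated running time is polylogarithmic in $1/\varepsilon$, while ours is polynomial. Our argument does not settle whether a product of matrices can be learned efficiently for every low rank distribution.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} By Lemmas~\ref{lem:lower} and~\ref{lem:tests}, $\EE[\kappa+\mu]\le9rTO/n\le\varepsilon/40$. Call a run \emph{good} if $\kappa+\mu\le\varepsilon/4$. By Markov's inequality, a run is good with probability at least $0.9$. In a good run $e^\kappa-1\le2\kappa$, so \eqref{eq:l1} is at most $\varepsilon/2$.

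We now apply the median trick \cite{JVV86} pointwise. By Hoeffding's inequality, at most $k/4$ runs are bad, except with probability $e^{-2(0.15)^2k}\le\delta$. Assume this holds. For any $h$, at least $k/2$ of the values $q_i(h)$ are at least as far from $\Pr[h]$ as their median is, and at least $k/4$ of these come from good runs. Hence, for every $t$,
\begin{equation}\label{eq:final}
\sum_{h\in H_t}\bigl|\hPr[h]-\Pr[h]\bigr|\le\frac4k\sum_{i\text{ good}}\ \sum_{h\in H_t}\bigl|q_i(h)-\Pr[h]\bigr|\le2\varepsilon .
\end{equation}
Taking $t=T$ gives $\TV(\Pr,\hPr)\le\varepsilon$.

\emph{Efficiency.} A run draws $(T+1)n$ histories and $Tn^3$ tests, and evaluates $n(O+1)$ values of $\tPr$ per test. Each draw or evaluation costs at most $Tn^{16}$ oracle calls. The stored numbers are rationals in $[-1,1]$ whose denominators divide $2n^{16T+3}$. So the algorithm runs in polynomial time. Evaluating $\hPr[h]$ means solving $k$ rational linear programs of polynomial bit size, which takes polynomial time \cite{Kha79} and no oracle calls.
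\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Run the algorithm with accuracy $\varepsilon':=\varepsilon/(2T)$. For $h$ of length less than $T$, put $a_h:=(\hPr[ho])_{o\in\obs}$ and $b_h:=(\Pr[ho])_{o\in\obs}$. Let $Q[\obs|h]:=a_h/\|a_h\|_1$, or the uniform distribution if $a_h=0$. These conditionals define a distribution $Q$ that can be evaluated and sampled one symbol at a time. Since $a_h=\|a_h\|_1\,Q[\obs|h]$ and $\Pr[h]=\|b_h\|_1$,
\[
\Pr[h]\,\bigl\|Q[\obs|h]-\Pr[\obs|h]\bigr\|_1\le\bigl|\|b_h\|_1-\|a_h\|_1\bigr|+\|a_h-b_h\|_1\le2\|a_h-b_h\|_1 .
\]
Unrolling \eqref{eq:hybrid} below from $h=\varphi$, and then using \eqref{eq:final}, gives
\[
\TV(\Pr,Q)\le\sum_{t=0}^{T-1}\sum_{h\in H_t}\|a_h-b_h\|_1\le2T\varepsilon'=\varepsilon.\qedhere
\]
\end{proof}

\section{Helper propositions}\label{app:helper}

The first proof combines the maximum determinant construction of a barycentric spanner \cite{AK08} with a leave-one-out argument.

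\begin{proof}[Proof of Proposition~\ref{prop:span}]
Call an index $j\in\{0,\dots,N\}$ \emph{exceptional} if $v_j$ is not a combination of at most $D$ of the other vectors with coefficients in $[-1,1]$. Among $v_0,\dots,v_N$, choose a basis of their span whose determinant, in some fixed coordinates on that span, has the largest absolute value. By Cramer's rule, each coefficient of each $v_j$ in this basis is a ratio of determinants, and by maximality it lies in $[-1,1]$. So only indices in the basis can be exceptional, and there are at most $D$ of them. By symmetry, index $0$ is exceptional with probability at most $D/(N+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:empirical}]
Let $Q$ be any family of conditional distributions obeying the chain rule. For $h\in H_t$, put $e(h):=\|Q[F_t|h]-\Pr[F_t|h]\|_1$. This vanishes for $t=T$. For $t<T$,
\[
Q[of|h]-\Pr[of|h]=\bigl(Q[o|h]-\Pr[o|h]\bigr)\,Q[f|ho]+\Pr[o|h]\,\bigl(Q[f|ho]-\Pr[f|ho]\bigr).
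\]
Taking absolute values and summing over $o\in\obs$ and $f\in F_{t+1}$ gives
\begin{equation}\label{eq:hybrid}
e(h)\le\bigl\|Q[\obs|h]-\Pr[\obs|h]\bigr\|_1+\sum_{o\in\obs}\Pr[o|h]\,e(ho).
\end{equation}
Now take $Q=\tPr$. Each $\tPr[o|h]$ has mean $\Pr[o|h]$ and variance at most $n^{-16}$, so the first term has expectation at most $O/n^8$. Backward induction on $t$ yields $\EE\,e(h)\le(T-t)\,O/n^8\le n^{-7}$.
\end{proof}

\end{document}
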